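# A Short Proof of the Deviation Bound for Conditional Stochastic Optimization with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang et al. (2024) state a uniform deviation bound for the Sample Average Approximation (SAA) of Conditional Stochastic Optimization (CSO) with geometrically β-mixing data. We give a short, self-contained proof. It writes the sample sum as an average over translates of one sparse dyadic pattern, and then needs only the definition of mixing and Jensen's inequality. The statement contains a free sequence $d_N>1$ and is false as printed. We prove it, with its constant 32 and for every accuracy $\varepsilon$, whenever $d_N/\log N\to\infty$, and we show that it fails for every other sequence. The same proof covers arbitrary $d_N>1$ when $\varepsilon\log N$ is small, which preserves the sample complexity $O(d/\varepsilon^4)$ up to logarithms.

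## 1. Introduction

We consider the CSO problem

$$\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi\Big[f_\xi\big(\mathbb E_{\eta|\xi}[g_\eta(x,\xi)]\big)\Big],\tag{1}$$

with $\mathbb X\subseteq\mathbb R^d$, $f_\xi:\mathbb R^m\to\mathbb R$ and $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^m$. Let $\widehat F_{N,M}$ be the empirical objective built from $N$ outer samples, each with at least $M$ inner samples. The main theorem of Wang et al. (2024, Theorem 6.4) asserts that, for geometrically β-mixing samples, any sequence $d_N>1$, any $\varepsilon>0$ and $M$ satisfying (5) below,

$$\mathbb P\Big(\sup_{x\in\mathbb X}|\widehat F_{N,M}(x)-F(x)|>\varepsilon\Big)\le O(1)\,R^d\exp\Big(-\frac{N\varepsilon^2}{32\,d_NM_f^2B}\Big).\tag{2}$$

Here $R=4L_fL_gD_{\mathbb X}/\varepsilon$ and $B=1+\sum_{k\ge1}\beta(k)$, in the notation of Assumption 5.2. The factor $O(1)$ may depend on the model and on the sequence $(d_N)$, but not on $N$, $M$ or $\varepsilon$.

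No proof can cover every $d_N>1$, because a two-state Markov chain violates (2) with $d_N=2$ (Example 6.1). We therefore prove (2) for exactly those sequences for which it is true. Our contributions are the following.

- We prove a Bernstein inequality for geometrically mixing sums by one dyadic recursion and one averaging step (Lemma 5.1). No concentration theorem or coupling lemma is imported.
- We deduce (2) for all $\varepsilon$ when $d_N/\log N\to\infty$, and for all $d_N>1$ when $\varepsilon\log N$ is small (Theorem 5.3 and Corollary 5.4). Appendix A contains the entire proof.
- We show that (2) fails for some model whenever $d_N/\log N\not\to\infty$ (Corollary 6.3). This uses a separate construction, given in Appendix B, on which the proof of the bound does not depend.

## 2. Related Work

Hu et al. (2020) proved the deviation bound for independent data. Their reduction to a single decision, through a net and a bias estimate, is reused by Wang et al. (2024) and by us. For dependent data, Wang et al. split the sum into odd blocks, even blocks and a remainder. They then expand its Laplace transform into covariances, using three auxiliary lemmas. With block length $p$, their argument needs $d_N-1\gtrsim p\varepsilon$, and it treats a multiple of $e^{N/(2p)}p\sum_{k\ge p}\beta(k)$ as bounded. This calls for $p\gtrsim\sqrt N$, so it carries an unstated restriction $d_N-1\gtrsim\varepsilon\sqrt N$. Ours is $d_N\gtrsim\varepsilon\log N$. The usual independent block method (Yu, 1994) leaves an additive error $(N/p)\beta(p)$, and at fixed $\varepsilon$ it also gives only $e^{-c\sqrt N}$.

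The closest work is Merlevède, Peligrad and Rio (2009). Their Theorems 1 and 2 are Bernstein inequalities with linear terms carrying $\log N\log\log N$ and $(\log N)^2$, respectively. The second is the form used recently by Dedecker et al. (2026). Their Corollary 12 gives a tail $\exp(-cN\varepsilon^2/\log N)$, from which the case $d_N/\log N\to\infty$ of (2) can also be deduced. The Cantor-type set and the dyadic factorization of the Laplace transform that we use are their ideas. To reach a Bernstein inequality, they combine these with a preliminary blocking lemma, repeat the construction on the deleted indices, and aggregate the resulting bounds.

Our change is to make the set periodic and average over its translates, so that the deleted indices need no treatment. Averaging subsums through Jensen's inequality goes back to Hoeffding (1963, Section 5) and was developed by Janson (2004). The resulting inequality has a single logarithm, as Adamczak (2008) obtained for Markov chains.

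Bryc and Dembo (1996) show that geometric mixing does not imply a large deviation principle. Our construction shows that it does not even imply exponential decay of deviation probabilities. Its positivity step follows the induction familiar from the Lovász local lemma (Shearer, 1985; Scott & Sokal, 2005).

## 3. Sample Average Approximation

We observe $\xi_1,\dots,\xi_N$, each with law $\mathbb P(\xi)$. For each $i$ we also observe $\eta_{i1},\dots,\eta_{iM_i}$, each with conditional law $\mathbb P(\eta\mid\xi_i)$ given $\xi_i$. Put $M=\min_iM_i$ and

$$H_i(x)=f_{\xi_i}\Big(\frac1{M_i}\sum_{j=1}^{M_i}g_{\eta_{ij}}(x,\xi_i)\Big),\qquad \widehat F_{N,M}(x)=\frac1N\sum_{i=1}^NH_i(x).$$

SAA minimizes $\widehat F_{N,M}$ over $\mathbb X$ in place of $F$.

## 4. Preliminaries

Logarithms are natural unless a base is shown, and $J=\lceil\log_2(2N)\rceil$ throughout.

**β-mixing.** Let $\beta(U,V)\in[0,1]$ be the total variation distance between the joint law of $(U,V)$ and the product of its marginals.

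**Definition 4.1** (β-mixing). The $k$-th mixing coefficient of a sequence $(Z_i)$ is $\sup_l\beta\big((Z_i)_{i\le l},(Z_i)_{i\ge l+k}\big)$.

For random vectors, this is the standard equivalent form of the definition in Wang et al. (2024). Applying a measurable function to each $Z_i$ cannot increase the coefficients. If $V'$ is a copy of $V$ independent of $U$, the definition gives, for bounded measurable $h$,

$$|\mathbb Eh(U,V)-\mathbb Eh(U,V')|\le(\sup h-\inf h)\,\beta(U,V).\tag{3}$$

**Mixing time.** Suppose $\beta(k)\le\min\{1,A\rho^k\}$ with $\rho\in(0,1)$. Choose $s\in(0,1]$ with $A^s\le2$. Then $\beta(k)\le\beta(k)^s\le2\rho^{sk}$, so for some $\lambda\ge1$,

$$\beta(k)\le2e^{-k/\lambda}\qquad(k\ge1).\tag{4}$$

## 5. Probability Deviation Bound of SAA

The proof rests on one lemma, which does not require stationarity.

**Lemma 5.1.** *Let $Z_1,\dots,Z_N$ be centered, with $|Z_i|\le b$ and mixing coefficients satisfying (4). Let $a,b>0$ and $v\ge150\lambda Jab$. If $\operatorname{Var}(\sum_{i\in I}Z_i)\le v|I|$ for every set of indices $I$, then*

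$$\mathbb P\Big(\sum_{i=1}^NZ_i\ge Na\Big)\le\exp\Big(2-\frac{3Na^2}{8v}\Big).$$

We work under the hypotheses of Wang et al. (2024).

**Assumption 5.2.**

(a) $\mathbb X$ is compact, with diameter $D_{\mathbb X}>0$.

(b) The maps $f$ and $g$ are measurable. Each $f_\xi$ is $L_f$-Lipschitz and each $g_\eta(\cdot,\xi)$ is $L_g$-Lipschitz, with $L_f,L_g>0$.

(c) $|f_\xi|\le M_f$, $\|g_\eta\|\le M_g$, and $\mathbb E_{\eta|\xi}\|g_\eta(x,\xi)-\mathbb E_{\eta|\xi}g_\eta(x,\xi)\|^2\le\sigma_g^2$ for all $x,\xi$.

(d) A nonincreasing sequence $\beta(k)\in[0,1]$ satisfies $\sum_{k\ge l}\beta(k)=O(\rho^l)$ for some $\rho\in(0,1)$. It bounds the mixing coefficients of the sequence of rows $(\xi_i,\eta_{i1},\dots,\eta_{iM_i})_i$, and those of each $(\eta_{ij})_j$ given $\xi_i$.

Part (d) spells out the mixing hypothesis in the form used by the original proof. Suppose the inner samples of different rows are drawn independently given the outer sequence, with the law of row $i$ depending only on $\xi_i$. Then the rows have the same coefficients as $(\xi_i)$. We fix $\lambda$ as in (4).

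**Theorem 5.3** (Deviation bound of SAA). *Under Assumption 5.2, let $\varepsilon>0$ and $d_N\ge1$ satisfy*

$$L_f^2\Big\{M\sigma_g^2+8M_g^2\sum_{j=1}^{M-1}(M-j)\beta(j)\Big\}\le\frac{M^2\varepsilon^2}{16}\tag{5}$$

*and*

$$d_N\ge\frac{50\lambda J\varepsilon}{BM_f}.\tag{6}$$

*Then*

$$\mathbb P\Big(\sup_{x\in\mathbb X}|\widehat F_{N,M}(x)-F(x)|>\varepsilon\Big)\le15\,(1+12R)^d\exp\Big(-\frac{N\varepsilon^2}{24\,d_NM_f^2B}\Big).$$

Condition (5) is the original condition on the inner sample size. The proof allots $\varepsilon/4$ to the bias, $\varepsilon/12$ to a net and $2\varepsilon/3$ to Lemma 5.1. The original form of the bound follows.

**Corollary 5.4** (Theorem 6.4 of Wang et al.). *Suppose Assumption 5.2 and (5) hold, and $d_N>1$.*

*(i) Whenever (6) holds, so does (2), with $O(1)=15\big(12+M_f/(2L_fL_gD_{\mathbb X})\big)^d$. If also $R\ge13^3$, one can take $O(1)=15$.*

*(ii) If $d_N/\log N\to\infty$, then (2) holds for all $N$ and all $\varepsilon>0$, without assuming (6).*

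## 6. Tightness of the Deviation Bound

Given a stationary $\{0,1\}$-valued sequence $(\xi_i)$ with $\mathbb P(\xi_1=1)\le1/4$, consider the model

$$\mathbb X=[0,1],\quad f_\xi\equiv\xi,\quad g\equiv0,\quad\eta\equiv0,\quad M_i=L_f=L_g=M_f=M_g=1,\quad\varepsilon=\tfrac12.$$

Here $\sigma_g=0$, so (5) holds, and (2) would imply

$$\mathbb P(\xi_1=\dots=\xi_N=1)\le O(1)\exp\Big(-\frac N{128\,d_NB}\Big).\tag{7}$$

**Example 6.1.** Let $(\xi_i)$ be the stationary Markov chain that moves from 1 to 0 with probability $q=10^{-3}$, and from 0 to 1 with probability $q^2$. Then $\pi=\mathbb P(\xi_1=1)=q/(1+q)$ and $\beta(k)=2\pi(1-\pi)(1-q-q^2)^k$, so $B\le3$. For $d_N=2$, (7) gives $\pi(1-q)^{N-1}\le O(1)e^{-N/768}$, which is false.

A more delicate example locates the exact threshold.

**Theorem 6.2** (Lower bound). *For every $\delta\in(0,1]$ there is a stationary $\{0,1\}$-valued sequence with $\mathbb P(\xi_1=1)\le1/4$ and $\beta(k)\le\frac\delta{64}e^{-\delta k/64}$ such that, for all large $N$,*

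$$\mathbb P(\xi_1=\dots=\xi_N=1)\ge\exp\Big(-3-\frac{2\delta N}{\log N}\Big).$$

**Corollary 6.3.** *Fix a sequence $d_N>1$. The bound (2) holds for every model satisfying Assumption 5.2, and all $N,M,\varepsilon$ satisfying (5), if and only if $d_N/\log N\to\infty$.*

## 7. Sample Complexity of SAA for CSO

The restriction on $d_N$ costs nothing at high accuracy.

**Corollary 7.1** (Sample complexity). *Suppose Assumption 5.2 and (5) hold, $\alpha\in(0,1)$, and*

$$N\ge\max\Big\{\frac{24BM_f^2}{\varepsilon^2},\frac{1200\lambda M_fJ}{\varepsilon}\Big\}\Big[d\log(1+12R)+\log\frac{15}\alpha\Big].$$

*Then, with probability at least $1-\alpha$, every SAA minimizer is $2\varepsilon$-optimal for (1).*

For a fixed model and fixed $\alpha$, the first entry of the maximum determines the required $N$ as $\varepsilon\to0$. Condition (5) holds once $M\ge16L_f^2(\sigma_g^2+8M_g^2B)/\varepsilon^2$. Thus $O(d\varepsilon^{-4}\log(1/\varepsilon))$ samples suffice, as for independent data.

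## 8. Conclusion

Averaging over translates of a dyadic pattern reduces the deviation bound for CSO with dependent data to a single recursion. The argument proves the theorem of Wang et al. (2024) for every sequence $d_N$ for which it is valid, and it retains their order of sample complexity.

## A. Proof of Main Results

**Proof of Lemma 5.1.** Rescale so that $b=1$. Put $t=3a/(4v)\le1/(200\lambda J)$, and let $j_0\ge0$ be the integer with $1/4<t2^{j_0}\le1/2$.

*The pattern.* A block of level $j$ is a set $\{q2^j+1,\dots,(q+1)2^j\}$ with $q\in\mathbb Z$. For $j_0\le j<J$, delete the last

$$p_j=\lfloor\lambda(2^{j+1}t+J)\rfloor$$

points of every block of level $j$. The remaining set $K\subseteq\mathbb Z$ has period $2^{J-1}$, and its density $\theta$ satisfies

$$1-\theta\le\sum_{j_0\le j<J}p_j2^{-j}\le2\lambda Jt+2\lambda J2^{-j_0}\le10\lambda Jt\le\tfrac1{20}.$$

*The recursion.* Fix a shift $s\in\{0,\dots,2^{J-1}-1\}$. For a block $I$, let $T_I$ be the sum of those $Z_i$ with $i+s\in I\cap K$, and let $N_I$ be the number of its terms. Put $\phi(I)=\mathbb Ee^{tT_I}$. By Jensen's inequality, $\phi(I)\ge1$.

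Let $I$ have halves $I',I''$ of level $j$, where $j_0\le j<J$. The indices in $T_{I'}$ precede those in $T_{I''}$ by at least $p_j+1$, and each sum is at most $2^j$. By (3) and (4),

$$\phi(I)\le\phi(I')\phi(I'')+2e^{-(p_j+1)/\lambda}e^{2^{j+1}t}\le(1+2e^{-J})\,\phi(I')\phi(I'').$$

If $I$ has level at most $j_0$, then $|tT_I|\le1/2$. Since $e^y\le1+y+\frac35y^2$ for $|y|\le1/2$, we get $\phi(I)\le\exp(\frac35t^2vN_I)$.

The block $\{1,\dots,2^J\}$ contains every $i+s$. Reducing it to blocks of level at most $j_0$ takes fewer than $2^J$ halvings, and $(1+2e^{-J})^{2^J}\le e^2$. Hence $S_s=\sum_{i=1}^NZ_i\mathbb I_K(i+s)$ satisfies

$$\mathbb Ee^{tS_s}\le\exp\big(2+\tfrac35t^2vN\big).\tag{8}$$

*The average.* Each $i$ satisfies $i+s\in K$ for exactly a fraction $\theta$ of the shifts. The average of $S_s$ over $s$ is therefore $\theta\sum_iZ_i$. By convexity, (8) also bounds $\mathbb E\exp(t\theta\sum_iZ_i)$. Markov's inequality now gives

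$$\mathbb P\Big(\sum_iZ_i\ge Na\Big)\le\exp\big(2+\tfrac35t^2vN-\tfrac{19}{20}tNa\big)=\exp\Big(2-\frac{3Na^2}{8v}\Big).\qquad\square$$

**Proof of Theorem 5.3.** *Bias.* Fix $x$ and $i$, and condition on $\xi_i$. The vectors $Y_j=g_{\eta_{ij}}(x,\xi_i)$ have a common mean $\mu$. Applying (3) to the inner product gives

$$\mathbb E\langle Y_j-\mu,Y_l-\mu\rangle\le2M_g^2\beta(l-j)\qquad(j<l).$$

Let $A\subseteq\{1,\dots,M_i\}$ have $M$ elements. Elements that are $k$ places apart in $A$ differ by at least $k$, so (5) yields

$$\mathbb E\Big\|\frac1M\sum_{j\in A}Y_j-\mu\Big\|^2\le\frac1{M^2}\Big\{M\sigma_g^2+4M_g^2\sum_{k=1}^{M-1}(M-k)\beta(k)\Big\}\le\Big(\frac\varepsilon{4L_f}\Big)^2.$$

The mean of all $M_i$ vectors is the average of these subset means. Its expected distance from $\mu$ is thus at most $\varepsilon/(4L_f)$. Using the Lipschitz property of $f_{\xi_i}$ and removing the conditioning, we obtain $|\mathbb EH_i(x)-F(x)|\le\varepsilon/4$.

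*Fluctuation.* Let $Z_i=H_i(x)-\mathbb EH_i(x)$. Then $|Z_i|\le2M_f$ and $\operatorname{Var}Z_i\le M_f^2$. By (3), $|\operatorname{Cov}(H_i(x),H_{i+k}(x))|\le2M_f^2\beta(k)$. Hence $\operatorname{Var}(\sum_{i\in I}Z_i)\le4M_f^2B|I|$ for every $I$.

Apply Lemma 5.1 to $(Z_i)$ and $(-Z_i)$ with $a=2\varepsilon/3$, $b=2M_f$ and $v=4d_NM_f^2B$. The condition $v\ge150\lambda Jab$ is exactly (6). Since $2e^2<15$, the lemma and the bias estimate give

$$\mathbb P\Big(|\widehat F_{N,M}(x)-F(x)|>\frac{11\varepsilon}{12}\Big)\le15\exp\Big(-\frac{N\varepsilon^2}{24\,d_NM_f^2B}\Big).$$

*Net.* Take a maximal $\nu$-separated subset of $\mathbb X$, with $\nu=\varepsilon/(24L_fL_g)$. It is a $\nu$-net, and comparing volumes shows that it has at most $(1+2D_{\mathbb X}/\nu)^d=(1+12R)^d$ points. The function $|\widehat F_{N,M}-F|$ is $2L_fL_g$-Lipschitz, so its supremum exceeds its maximum on the net by at most $\varepsilon/12$. A union bound completes the proof. $\square$

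**Proof of Corollary 5.4.** Let $P$ be the probability in (2). It vanishes for $\varepsilon\ge2M_f$, so assume $\varepsilon<2M_f$. Then $R>R_0:=2L_fL_gD_{\mathbb X}/M_f$.

(i) The first claim follows from $1+12R\le(12+1/R_0)R$. For the second, use $P\le P^{3/4}$ and the inequality $(1+12R)^{3/4}\le R$ for $R\ge13^3$.

(ii) For all but finitely many $N$ we have $d_N\ge100\lambda J$, which implies (6). For each remaining $N$, the expression multiplying $O(1)$ in (2) is at least $R_0^de^{-N/8}$. Enlarging the constant covers these cases. $\square$

**Proof of Corollary 7.1.** Apply Theorem 5.3 with $d_N=\max\{1,50\lambda J\varepsilon/(BM_f)\}$. With probability at least $1-\alpha$, we have $\sup_x|\widehat F_{N,M}-F|\le\varepsilon$. On that event every SAA minimizer is $2\varepsilon$-optimal. $\square$

## B. Proof of Tightness

**Proof of Theorem 6.2.** For each large integer $n$, put $a_n=n^3e^{-\delta\sqrt n/2}$. We construct a stationary binary sequence $X=X^{(n)}$ with

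$$\mathbb P(X_0=1)\le a_n,\qquad\beta_X(k)\le2a_ne^{-\delta k/64},\qquad\mathbb P(X_1=\dots=X_n=1)\ge e^{-3-2\delta n/\log n}.\tag{9}$$

This suffices. Choose $n_0$ large enough that $\sum_{n\ge n_0}a_n\le\delta/128$, take the sequences independent, and set $\xi_i=\max_{n\ge n_0}X_i^{(n)}$. Total variation is subadditive over products, so the mixing coefficients of $\xi$ are at most the sum of those of the $X^{(n)}$. The lower bound at $N$ comes from $X^{(N)}$.

*Step 1: signed weights.* Put $h(l)=1+\log(l/\sqrt n)$. For integers $l\in[\sqrt n,n]$, define

$$\psi(l)=\frac{\delta l}{h(l)},\qquad\kappa(l)=\max\{1,\lfloor h(l)/4\rfloor\}.$$

Divide $\{1,\dots,l\}$ into $\kappa=\kappa(l)$ consecutive cells, with lengths between $l/(2\kappa)$ and $2l/\kappa$. Write $[w]$ for the unit mass at a binary word $w$, and set

$$\mu_l=e^{-\psi(l)}\bigotimes_{\text{cells }C}\big([1^{|C|}]-[0^{|C|}]\big).$$

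Summing out any whole cell annihilates $\mu_l$. Let $\|\cdot\|_1$ denote the sum of absolute masses. From $1\le h(l)\le l/\sqrt n$ and $h(l)/8\le\kappa\le h(l)$, we obtain

$$\psi(l)\ge\delta\sqrt n,\qquad|C|\le16\psi(l)/\delta,\qquad\|\mu_l\|_1=2^\kappa e^{-\psi(l)}\le ne^{-\psi(l)}.\tag{10}$$

Tile a finite interval $I$ by single sites carrying $[0]$ and long tiles of lengths $l\in[\sqrt n,n]$ carrying $\mu_l$. Let $P_I$ be the sum, over all tilings, of the resulting product measures. It has total mass one, because every $\mu_l$ has mass zero. Let $c(y)$ be the coefficient of the word $y$ in $[0]+\sum_l\mu_l$. The mass $P(w)$ of a word $w$ then satisfies

$$P(\varnothing)=1,\qquad P(w)=\sum_{w=w'y}P(w')c(y)\quad(w\ne\varnothing).$$

*Step 2: negative coefficients are small.* Suppose $c(y)<0$. Put $l=|y|$ and $h=h(l)$, and let $r\ge1$ be the number of zero cells of $y$. Let $l_1,l_2,\dots$ be the lengths of its maximal runs of ones. We claim that each $l_i\ge\sqrt n$ and

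$$\sum_i\psi(l_i)\le\psi(l)-\frac{\delta l}{2h^2}.\tag{11}$$

If $\kappa=1$, there are no runs and the claim is clear. Otherwise $h\ge8$, and every cell has length at least $2l/h$. Thus $h(l_i)\ge h-\log(h/2)\ge h/2$, which gives $l_i\ge\sqrt n$. Since $u\log(l/u)\le l/e$,

$$\frac{l_i}{h(l_i)}-\frac{l_i}h=\frac{l_i\log(l/l_i)}{h\,h(l_i)}\le\frac{2l}{eh^2}.$$

There are at most $2r$ runs, of total length at most $l-2rl/h$. Summing gives $\sum_il_i/h(l_i)\le l/h-(2-4/e)rl/h^2$, which proves (11).

Factor $y=y_1\cdots y_q$ into single zeros and maximal runs of ones. Then $q\le n$ and every $c(y_i)>0$. As $l/h^2\ge\sqrt n/(1+\log n)^2$, (11) implies, for large $n$,

$$|c(y)|\le n^{-3}\prod_{i=1}^qc(y_i).\tag{12}$$

*Step 3: positivity.* Let $P^+(w)$ be the part of the recursion for $P(w)$ with $c(y)>0$. We show by induction on length that every nonempty word satisfies

$$P(w)\ge(1-1/n)P^+(w)\ge0.\tag{13}$$

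By the induction hypothesis, all terms of $P^+(w)$ are nonnegative. If $w=w'y$ with $c(y)<0$, that hypothesis and (12) give

$$P^+(w)\ge P(w'y_1\cdots y_{q-1})\,c(y_q)\ge(1-1/n)^{q-1}P(w')\prod_ic(y_i)\ge\frac{n^3}eP(w')|c(y)|.$$

There are at most $n$ such suffixes $y$. Together they subtract at most $en^{-2}P^+(w)\le P^+(w)/n$, which proves (13). Every $P_I$ is therefore a probability measure.

*Step 4: stationarity and long runs.* Let $I$ extend at least $n$ sites beyond an interval $I_0$ on both sides. A tiling with a long tile disjoint from $I_0$ contributes zero to the marginal on $I_0$. The other families of long tiles do not depend on $I$. These marginals are therefore consistent and translation invariant, and they define a stationary sequence $X$. Applying (13) $2n+1$ times gives

$$\mathbb P(X_1=\dots=X_n=1)\ge P(0^n1^n0^n)\ge(1-1/n)^{2n+1}e^{-\psi(n)}\ge e^{-3-2\delta n/\log n}.$$

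The tilings that use a specified long tile sum to $P_{I'}\otimes\mu_l\otimes P_{I''}$, where $I'$ and $I''$ are the intervals on either side of it. By Step 3, this measure has norm $\|\mu_l\|_1$. At most $n^2$ long tiles contain the site 0, so (10) gives $\mathbb P(X_0=1)\le n^3e^{-\delta\sqrt n}\le a_n$.

*Step 5: mixing.* Fix $k\ge1$ and put $z=\lfloor k/2\rfloor$. Take a large interval $I$ and sum out the sites $1,\dots,k-1$ from $P_I$. The tilings in which no tile contains both $z$ and $z+1$ contribute a product of two probability measures, one on the past and one on the future.

Every other tiling uses exactly one of at most $n^2$ tiles containing both sites. Its contribution vanishes unless the cell containing $z$ meets a site outside $\{1,\dots,k-1\}$. Such a cell has length at least $k/2$. By (10), the tile then satisfies

$$\psi(l)\ge\max\{\delta\sqrt n,\ \delta k/32\}\ge\delta\sqrt n/2+\delta k/64.$$

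The joint law of any finite past and future is therefore within $a_ne^{-\delta k/64}$ of a product law, in $\|\cdot\|_1$. It is then within three times that amount of the product of its own marginals. Letting the windows grow gives $\beta_X(k)\le\frac32a_ne^{-\delta k/64}$, which completes (9). $\square$

**Proof of Corollary 6.3.** Sufficiency is Corollary 5.4(ii). Conversely, suppose $d_N\le C\log N$ for infinitely many $N$, with $C\ge1$. Use Theorem 6.2 with $\delta=1/(1024C)$ in the model of Section 6. Then $B\le2$, and (7) would give

$$\exp\Big(-3-\frac N{512\,C\log N}\Big)\le O(1)\exp\Big(-\frac N{256\,C\log N}\Big)$$

for infinitely many $N$, which is impossible. $\square$
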